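# Anytime-Valid Inference for Fréchet Variance in Arbitrary Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fréchet variance measures the spread of a random object by its smallest expected squared distance to a point. The existing asymptotic confidence sequences for it require a smooth finite-dimensional model with a nonsingular Hessian. We show that in any separable metric space, under a fourth moment, time-uniform linearization of the empirical Fréchet variance is equivalent to a centred fixed-sample central limit theorem. Consistency of the standard error is then automatic, and delayed-start intervals have limiting simultaneous coverage exactly $1-\alpha$. For one-pass estimation we improve the remainder from $o(n^{-1/2})$ to the sharp order $\log n/n$ and cover every separable Hadamard space. Given a moment bound, we also construct finite-sample confidence sequences. They are valid without geometric assumptions and attain the iterated-logarithm constant under the central limit theorem and a tracking condition.

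## 1 Introduction

The dispersion of covariance matrices, trees, shapes and other random objects is commonly summarized by the Fréchet variance. Its empirical version is asymptotically normal under uniqueness and entropy conditions (Dubey & Müller, 2019; Song & Müller, 2026). Anonymous (2027), called the source paper below, extended this inference to repeated monitoring. Its offline theorem assumes a finite-dimensional chart, three derivatives of the loss, a unique separated minimizer and a positive-definite Hessian. Its online theorem also assumes compact support and strong convexity on a manifold. Both give eventual almost-sure containment, and the paper leaves nonsmooth spaces and finite-sample calibration open.

Confidence sequences for a scalar mean are well developed, in finite samples (Howard et al., 2021) and asymptotically (Robbins & Siegmund, 1970; Waudby-Smith et al., 2024). Martinez-Taboada & Ramdas (2025) treat the variance of bounded Hilbert-valued data, and Manole & Ramdas (2023) treat convex functionals through reverse submartingales. Recent sequential bounds for stochastic gradient methods concern the minimizer or the suboptimality of an iterate (Aolaritei et al., 2026; Bonnerjee & Ramdas, 2026; Chang et al., 2026). For the minimal value itself, Guigues et al. (2016) give fixed-sample bounds in convex programs.

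The main obstacle in a general space is the remainder caused by fitting the centre. Available exponential and almost-sure bounds for empirical minimization use margin and complexity conditions (Boucheron & Massart, 2011), convexity (Schreuder et al., 2020), or a functional law of the iterated logarithm (LIL) for the criterion (Banholzer et al., 2022). We use none of these. A large remainder in the full sample must reappear in a fixed fraction of its subsamples, so one quantile at a smaller sample size controls all later times. The form of the conclusion is inspired by Ledoux & Talagrand (1988), who reduced the Banach-space LIL to a statement in probability.

This leads to three advances. First, we give a necessary and sufficient condition for time-uniform offline linearization, and convert remainder rates in probability into sharp almost-sure rates. Second, we obtain the sharp online remainder under a drift condition that includes the source regime and all separable Hadamard spaces. Third, we give finite-sample confidence sequences, including a one-pass version, with the same leading width as if the Fréchet mean were known.

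Section 2 defines the procedures, Section 3 states the guarantees, and Section 4 discusses their limits. Supporting results and proofs are in Appendix A.

## 2 Methodology

Let $X,X_1,X_2,\ldots$ be independent with law $P$ on a separable metric space $(\mathcal M,d)$, and let $P_n$ be the empirical law. Centres range over a Borel set $K\subseteq\mathcal M$. Put
$$\ell_m(x)=d(x,m)^2,\qquad F(m)=P\ell_m,\qquad F_n(m)=P_n\ell_m .$$
Fix a minimizer $\mu$ of $F$ on $K$, assumed to exist but not to be unique. Write
$$V=F(\mu),\qquad \Delta(m)=F(m)-V,\qquad g_m=\ell_\mu-\ell_m .$$
Throughout, $\sigma^2=\operatorname{Var}\ell_\mu(X)\in(0,\infty)$. We also use
$$s_n(f)^2=P_nf^2-(P_nf)^2,\qquad \mathrm{LL}(x)=\log\log(e^ex),\qquad r_n=\{2\,\mathrm{LL}(n)/n\}^{1/2},$$
and $\mathbb E_i$ denotes expectation given $X_1,\ldots,X_i$.

### 2.1 Boundary and coverage target

An estimate $T_n$, a scale $\varsigma_n$ and a boundary $b$ define the positive interval of the source paper,
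$$\mathcal C_n(b)=\big[T_ne^{-h_n},\,T_ne^{h_n}\big],\qquad h_n=\frac{\varsigma_nb(n)}{nT_n}.$$
As there, $T_n$ is replaced by $\max(T_n,n^{-2})$. This is eventually inactive in all our results and is suppressed. For $\alpha\in(0,1)$, let $z_\alpha>0$ solve $2\{1-\Phi(z)+z\phi(z)\}=\alpha$, where $\Phi$ and $\phi$ are the standard normal distribution and density functions. The Robbins–Siegmund boundary for monitoring from time $N$ is
$$b_N(n)=\big[n\{z_\alpha^2+\log(n/N)\}\big]^{1/2}.$$

**Definition 1** (Calibration). The pair $(T_n,\varsigma_n)$ is *calibrated* if both of the following hold.

(a) Whenever $\liminf b(n)/(nr_n)>1$, almost surely $V\in\mathcal C_n(b)$ for all large $n$.

(b) For each $\alpha$, $\ \mathbb P\{V\in\mathcal C_n(b_N)\text{ for all }n\ge N\}\to1-\alpha$ as $N\to\infty$.

Part (a) covers both boundaries of the source paper. It also gives an asymptotic confidence sequence in that paper's sense, because enlarging finitely many intervals produces a reference sequence that always covers. Part (b) additionally identifies the limiting level.

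### 2.2 Offline estimation

Let $\widehat V_n=\inf_KF_n$. Choose a measurable $\widehat\mu_n\in K$ with $F_n(\widehat\mu_n)\le\widehat V_n+1/n$, which is possible by separability, and set $\widehat\sigma_n=s_n(\ell_{\widehat\mu_n})$. The offline pair is $(\widehat V_n,\widehat\sigma_n)$. Its profiling remainder is
$$R_n=F_n(\mu)-\widehat V_n=\sup_{m\in K}P_ng_m\ge0 .$$

### 2.3 Predictable online estimation

Let $c_i\in K$ be a measurable function of $X_1,\ldots,X_i$. Following the source paper, put $Y_i=\ell_{c_{i-1}}(X_i)$. The online pair consists of the mean $\bar Y_n$ and empirical standard deviation $\widehat s_n$ of $Y_1,\ldots,Y_n$. The accumulated tracking loss is
$$B_n=\sum_{i=1}^n\Delta(c_{i-1}).$$
One-pass centres are generated by a measurable update,
$$c_n=\Gamma_{\eta_n}(c_{n-1},X_n),\qquad \eta_n=\frac{\gamma}{n+n_*},\qquad \gamma>0,\ n_*\ge0. \tag{1}$$
Typically $\Gamma_\eta(m,x)$ is the point a fraction $\eta$ of the way along the geodesic from $m$ to $x$.

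### 2.4 Finite-sample endpoints

For this construction, suppose that $o\in K$, $q\in(2,3]$ and $D>0$ are known and satisfy
$$\mathbb E\,d(X,o)^{2q}\le D^{2q}. \tag{2}$$
Let $K_0=\{m\in K:d(m,o)\le2D\}$. For $j\ge1$ and $v\ge0$, define
$$t_j=D^{-2}e^{-j/\log(j+2)},\qquad \pi_j=\frac{\log2}{\log(j+1)}-\frac{\log2}{\log(j+2)},$$
$$\Psi_n(v)=\min_{j\ge1}\left\{\frac{\log\{3/(\alpha\pi_j)\}}{nt_j}+\frac{t_jv}2+2(3D)^{2q}t_j^{q-1}\right\}.$$
Set $Y_i'=Y_i$ if $c_{i-1}\in K_0$, and $Y_i'=\ell_o(X_i)$ otherwise. Let $\bar Y_n'$ be their running mean, with $\bar Y_0'=0$, and put
$$v_n=\frac1n\sum_{i=1}^n\{Y_i'-\min(\bar Y_{i-1}',D^2)\}^2 .$$
The endpoints are
$$V_n^+=\bar Y_n'+\Psi_n(v_n),$$
$$V_n^-=\inf\big\{v\ge0:\ F_n(m)-v<\Psi_n\big(P_n(\ell_m-v)^2\big)\text{ for some }m\in K_0\big\}.$$
Pairing an in-sample lower bound with an out-of-sample upper bound is classical in stochastic programming (Mak et al., 1999).

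### 2.5 Representative geometries

**Smooth charts.** This is the model of the source paper's Theorem 1, specified in its Assumption C.1. Here $K$ is the chart domain and $\widehat\mu_n$ is an exact minimizer.

**Curvature bounded above.** Here $K=\mathcal M$ is a Hadamard space, or a complete CAT(1) space of circumradius less than $\pi/2$. Examples include Hilbert spaces, phylogenetic tree space and the whole affine-invariant cone of positive-definite matrices. Each law $\nu$ with a second moment has a unique mean $m_\nu$. There is a constant $C$ such that
$$d(m,m_\nu)^2\le C\,\nu(\ell_m-\ell_{m_\nu}),\qquad d(m_\nu,m_{\nu'})\le C\,W_1(\nu,\nu') \tag{3}$$
for all $m,\nu,\nu'$, where $W_1$ is the Wasserstein distance (Sturm, 2003, Proposition 4.4 and Theorem 6.3; Schötz, 2026, Theorems A.2 and A.12).

**Complete manifolds.** Here $K=\mathcal M$ is any complete connected finite-dimensional Riemannian manifold. The law may charge the cut locus, and the Hessian may be singular or undefined.

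## 3 Theoretical guarantees

The first result uses only the standing assumptions of Section 2.

**Theorem 1** (Offline characterization and exact asymptotic level). *The following are equivalent.*

*(i) $\sqrt n(\widehat V_n-V)$ converges in distribution to a law with mean zero.*

*(ii) $V-\mathbb E\widehat V_n=o(n^{-1/2})$.*

*(iii) $R_n=o_{\mathbb P}(n^{-1/2})$.*

*(iv) As $N\to\infty$,*
$$\sup_{n\ge N}\frac{\sqrt n\,|\widehat V_n-F_n(\mu)|}{\mathrm{LL}(n/N)^{1/2}}\longrightarrow0\quad\text{in probability.} \tag{4}$$

*When they hold, $\widehat\sigma_n\to\sigma$ almost surely and the offline pair is calibrated.*

Every centred fixed-sample central limit theorem for $\widehat V_n$, including that of Dubey & Müller (2019), therefore has an anytime-valid counterpart. Consistency of $\widehat\mu_n$ is not assumed.

The proof compares the full sample with subsamples of size $k$. A centre that beats $\mu$ on the full sample has a comparable advantage on a fixed fraction of these subsamples. The fraction of subsamples with a large remainder is a U-statistic with an indicator kernel, so it concentrates exponentially in $n/k$ whatever the geometry. Proposition A.1 makes this precise. Taking $k$ of order $n/\mathrm{LL}(n)$ also gives rates.

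**Theorem 2** (Transfer of profiling rates). *Let $a\in[1/2,1]$ and $R_n=O_{\mathbb P}(n^{-a})$. Suppose that one of the following holds:*

*(a) $\mathbb E\,d(X,\mu)^p<\infty$ for some $p\ge4$ with $a<1-1/p$, which is automatic if $a<3/4$;*

*(b) $d(X,\mu)$ is bounded;*

*(c) $P_ng_{\widehat\mu_n}^2=O_{\rm a.s.}(R_n+1/n)$.*

*Then $R_n=O_{\rm a.s.}[\{\mathrm{LL}(n)/n\}^a]$ and*
$$\log\widehat V_n-\log V=\frac{F_n(\mu)-V}{V}+O_{\rm a.s.}\big[\{\mathrm{LL}(n)/n\}^a\big]. \tag{5}$$
*For each $a\in(1/2,1]$, the order of $R_n$ is attained on a compact subset of the plane.*

**Corollary 1** (Geometric consequences). *In a smooth chart, and under curvature bounded above, the offline pair is calibrated and (5) holds with $a=1$.*

*On a complete manifold, the offline pair is calibrated whenever the Fréchet mean is unique. Without uniqueness it still satisfies Definition 1(a), provided $\operatorname{Var}\ell_m(X)>0$ at every Fréchet mean $m$. In both manifold cases $\Delta(\widehat\mu_n)=o_{\rm a.s.}(r_n)$.*

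The smooth-chart case contains the source paper's Theorem 1. The second case keeps its remainder rate with no smoothness or dimension restriction. The manifold case keeps its coverage conclusion with no differentiability, Hessian or uniqueness condition.

**Online drift regime.** The centres follow (1), and there are constants $\lambda,A>0$ with $2\lambda\gamma>1$ such that, for all $m\in K$ and $\eta\in\{\eta_n\}$,
$$\Delta(m)\ge\lambda d(m,\mu)^2,\qquad \mathbb E\,d\{\Gamma_\eta(m,X),\mu\}^2\le(1-\lambda\eta)d(m,\mu)^2-\eta\Delta(m)+A\eta^2F(m). \tag{6}$$
In addition, $d\{\Gamma_\eta(m,X),m\}\le\eta\,d(X,m)$ almost surely when $\eta\le1$. Put
$$\kappa=\min\{1,\,2-1/(\lambda\gamma)\}>0.$$
Appendix A.2 verifies these conditions for the source paper's online algorithm under its assumptions. It also verifies them, with $\lambda=A=1$, for geodesic steps $\eta_n\le1$ with $\gamma>1/2$ in any Hadamard space.

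**Theorem 3** (Sharp online profiling). *In the online drift regime, almost surely,*
$$\sum_{i=1}^n\{Y_i-\ell_\mu(X_i)\}=\{1+o(1)\}B_n+O(1),\qquad \limsup_{n\to\infty}\frac{B_n}{\log n}\le\frac{A\gamma V}{\kappa}. \tag{7}$$
*The online pair is calibrated, $\widehat s_n\to\sigma$ almost surely, and*
$$\log\bar Y_n-\log V=\frac{F_n(\mu)-V}{V}+O_{\rm a.s.}(\log n/n). \tag{8}$$
*For geodesic steps $\eta_n=1/n$ in a Hadamard space, the constant in (7) is $V$. It is attained in every Hilbert space.*

The source paper's Theorem 2 has remainder $o_{\rm a.s.}(n^{-1/2})$. Its proof bounds $\Delta(c_i)$ by a multiple of $d(c_i,\mu)^2$, which can fail at a branching point. We instead keep $-\eta\Delta$ in (6) and telescope, as in logarithmic regret bounds (Hazan et al., 2007).

The same inequality gives a one-pass lower endpoint. With $c_0=o$ and known $\lambda,A$, set
$$H_n=\frac{n_*D^2}{\lambda\gamma}+A\sum_{i=1}^n\eta_i\{D+d(c_{i-1},o)\}^2,\qquad V_n^{-,\rm on}=\bar Y_n'-\Psi_n(v_n)-\frac{6H_n^2}{\kappa\alpha nH_1}.$$

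**Theorem 4** (Finite-sample confidence sequences). *Assume (2).*

*(a) For every separable metric space and every sequence of centres as in Section 2.3,*
$$\mathbb P\{V_n^-\le V\le V_n^+\text{ for all }n\ge1\}\ge1-\alpha. \tag{9}$$

*(b) If the conditions of Theorem 1 hold and $B_n=o_{\rm a.s.}(nr_n)$, then almost surely*
$$V_n^-\ge F_n(\mu)-\{\sigma+o(1)\}r_n,\qquad V_n^+\le F_n(\mu)+\{\sigma+o(1)\}r_n. \tag{10}$$

*(c) In the online drift regime with $c_0=o$, both (9) and (10) hold with $V_n^{-,\rm on}$ in place of $V_n^-$.*

**Boundary widths and monitoring.** Neither constant $\sigma$ in (10) can be reduced. By the scalar LIL, an endpoint satisfying (10) with a smaller constant would exclude $V$ infinitely often almost surely. Corollary 1 shows that part (b) applies on every complete manifold with a unique mean, using $c_i=\widehat\mu_i$. The procedure in part (c) stores one moving centre and three scalar sums.

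**Comparison with the Euclidean case.** In a Hilbert space with $\eta_n=1/n$, the centre is the sample mean $\bar X_n$ and $R_n=\|\bar X_n-\mu\|^2$. The updating identity $n\widehat V_n=\sum_{i\le n}(1-1/i)Y_i$ gives
$$\sum_{i=1}^n\{Y_i-\ell_\mu(X_i)\}=\sum_{i=1}^n\frac{Y_i}{i}-nR_n. \tag{11}$$
The two terms on the right exhibit the online order $\log n$ and the offline order $\log\log n$.

## 4 Concluding remarks

Time-uniform linearization of the Fréchet variance needs no geometric input beyond what the fixed-sample limit theorem needs. Geometry serves to bound the bias $V-\mathbb E\widehat V_n$ and to supply a cheap update for the centre.

The results have several limits. Theorem 1 characterizes linearization, and calibration is only shown to follow from it. The drift regime is a sufficient condition. Computing $V_n^-$ requires global optimization, while $V_n^{-,\rm on}$ carries a term of order $\log^2n/(\alpha n)$ that may dominate in moderate samples. We have not tuned the constants or run experiments, and dependent observations are not treated.

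## A Theoretical supplement

### A.1 Supporting results

The triangle and Minkowski inequalities give
$$|g_m(x)|\le d(m,\mu)\{2d(x,\mu)+d(m,\mu)\},\qquad d(m,\mu)\le F_n(m)^{1/2}+F_n(\mu)^{1/2}. \tag{A.1}$$
Hence, almost surely, $\widehat\mu_n$ eventually lies in $K_1=\{m\in K:d(m,\mu)\le2\sqrt V+1\}$. If $\mathbb E\,d(X,\mu)^p<\infty$, then Borel–Cantelli gives, for every bounded $K'\subseteq K$,
$$\sup_{m\in K'}\max_{i\le n}|g_m(X_i)|=o_{\rm a.s.}(n^{1/p}). \tag{A.2}$$
This always holds with $p=4$.

**Proposition A.1** (From one quantile to all later times). *Let $\mathcal G$ be a class of real measurable functions such that $Z_k=\sup_{g\in\mathcal G}\sum_{i\le k}g(X_i)$ is a finite measurable function of $(X_1,\ldots,X_k)$ for each $k$. Let $u_k$ be the least $u\ge0$ with $\mathbb P(Z_k>u)\le1/4000$, and let $g^b$ denote $g$ clipped to $[-b,b]$.*

*For integers $k\ge1$ and $L\ge2$, with probability at least $1-e^{-L/512}$,*
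$$P_ng+\frac{s_n(g^b)}{24\sqrt k}\le\frac{u_k+4b}{k}+513\,P_n(|g|-b)_+ \tag{A.3}$$
*simultaneously for all $n\ge kL$, $g\in\mathcal G$ and $b\ge0$.*

*Consequently, for each $J\ge1024$ there are deterministic integers $k_n$ such that, almost surely for all large $n$, (A.3) holds with $k=k_n$ for all $g$ and $b$, and*
$$\frac{n}{3J\,\mathrm{LL}(n)}\le k_n\le\frac{2n}{J\,\mathrm{LL}(n)}. \tag{A.4}$$

The proof combines the fourth moment method (Berger, 1997) with Hoeffding's (1963) treatment of U-statistics. U-statistics of subsample optimal values also appear in Lam & Qian (2018), and the use of reverse time follows Manole & Ramdas (2023).

**Lemma A.1** (Calibration). *If $\varsigma_n\to\sigma$ almost surely and (4) holds with $T_n$ in place of $\widehat V_n$, then $(T_n,\varsigma_n)$ is calibrated.*

**Lemma A.2** (Scalar boundary). *Let $\xi_i$ be adapted with $\mathbb E_{i-1}|\xi_i|^q\le2(3D)^{2q}$. With probability at least $1-\alpha/3$,*
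$$\frac1n\sum_{i=1}^n(\xi_i-\mathbb E_{i-1}\xi_i)<\Psi_n\Big(\frac1n\sum_{i=1}^n\xi_i^2\Big)\quad\text{for all }n\ge1.$$
*Moreover, $\Psi_n(w_n)\le\{\sqrt w+o(1)\}r_n$ whenever $0\le w_n\to w$.*

Lemma A.2 is a variant of the stitching construction of Howard et al. (2021).

### A.2 Verification of the online drift regime

**Hadamard spaces.** For $\eta\le1$, the geodesic update moves a distance $\eta\,d(x,m)$. The defining inequality of nonpositive curvature is
$$d\{\Gamma_\eta(m,x),\mu\}^2\le(1-\eta)d(m,\mu)^2+\eta\ell_\mu(x)-\eta(1-\eta)\ell_m(x).$$
Taking expectations, as in Sturm's (2003) analysis of the inductive mean, gives the second part of (6) with $\lambda=A=1$. The first part is (3), which holds with $C=1$ in Hadamard spaces.

**The source regime.** Assumption C.2 of the source paper makes $F/2$ geodesically $\lambda$-strongly convex on a convex set $K$ containing the support, with $2\lambda\gamma>1$. Therefore $\Delta(m)\ge\lambda d(m,\mu)^2$ and
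$$2\,\mathbb E\langle\operatorname{Log}_mX,\operatorname{Log}_m\mu\rangle\ge\Delta(m)+\lambda d(m,\mu)^2 .$$
Its one-step and projection conditions give
$$d\{\Gamma_\eta(m,x),\mu\}^2\le d(m,\mu)^2-2\eta\langle\operatorname{Log}_mx,\operatorname{Log}_m\mu\rangle+A\eta^2\ell_m(x).$$
Together these imply (6). For $\eta\le1$ the step stays in $K$ and has length $\eta\,d(x,m)$.

### A.3 Proofs

#### A.3.1 Proof of Proposition A.1

*Step 1. A random subset often exceeds its mean.* Fix $n\ge2k$ numbers $y_i\in[-b,b]$ with mean $\bar y$ and empirical standard deviation $s$. Let $I$ be a uniform $k$-subset of $\{1,\ldots,n\}$, and put $W=\sum_{i\in I}y_i-k\bar y$ and $v=ks^2$. We claim that
$$\mathbb P_I(W\ge\sqrt v/24-4b)\ge1/256. \tag{A.5}$$
We have $\mathbb EW=0$ and $\mathbb EW^2=v(n-k)/(n-1)\in[v/2,v]$. If $v\le4b^2$, Cantelli's inequality gives $\mathbb P_I(W\ge-2b)\ge1/2$, which implies (A.5).

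Suppose $v>4b^2$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Thus
$$\mathbb EW^4\le3v^2+4b^2v\le16(\mathbb EW^2)^2 .$$
Hölder's inequality gives
$$\mathbb EW_+=\tfrac12\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{2(\mathbb EW^4)^{1/2}}\ge\frac{(\mathbb EW^2)^{1/2}}8 .$$
By the Paley–Zygmund inequality, $W\ge(\mathbb EW^2)^{1/2}/16\ge\sqrt v/24$ with probability at least $1/256$. This proves (A.5).

*Step 2. A violation appears in many subsamples.* Let $U_n$ be the fraction of $k$-subsets $I$ for which $\sup_g\sum_{i\in I}g(X_i)>u_k$. Suppose (A.3) fails for some $n\ge kL$, $g$ and $b$, and put $\delta=kP_n(|g|-b)_+$.

By Markov's inequality, $\sum_{i\in I}|g-g^b|(X_i)\le512\delta$ outside a fraction $1/512$ of the subsets. Also $kP_ng^b\ge kP_ng-\delta$. Applying (A.5) to $g^b(X_i)$ shows that at least a fraction $1/512$ of the subsets satisfy
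$$\sum_{i\in I}g(X_i)\ge kP_ng+\frac{\sqrt k\,s_n(g^b)}{24}-4b-513\delta>u_k .$$
Hence $U_n\ge1/512$. This last event does not involve $g$ or $b$.

*Step 3. Concentration of the fraction.* The sequence $(U_n)_{n\ge k}$ consists of U-statistics with a fixed bounded symmetric kernel, so it is a reverse martingale. Moreover, $U_{kL}$ is an average, over permutations, of means of $L$ independent Bernoulli variables with parameter at most $1/4000$. Doob's and Jensen's inequalities give
$$\mathbb P\Big(\sup_{n\ge kL}U_n\ge\frac1{512}\Big)\le e^{-L/256}\,\mathbb Ee^{2LU_{kL}}\le\exp\Big\{-\frac L{256}+\frac{(e^2-1)L}{4000}\Big\}\le e^{-L/512}.$$

*Step 4. The almost-sure form.* For large $j$ and $2^j\le n<2^{j+1}$, take $L=\lceil J\log j\rceil$ and $k_n=\lfloor2^j/L\rfloor$. The failure probability on this block is at most $j^{-2}$, so Borel–Cantelli applies. Since $\mathrm{LL}(n)\sim\log j$, (A.4) holds for large $n$. □

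#### A.3.2 Proof of Lemma A.1

*Step 1. Eventual containment.* Since $\mathrm{LL}(n/N)\le\mathrm{LL}(n)$, the variables $\sup_{n\ge N}|T_n-F_n(\mu)|/r_n$ tend to zero in probability. They decrease in $N$, so the convergence is almost sure. The scalar LIL now gives $|T_n-V|\le\{\sigma+o(1)\}r_n$. By the mean-value theorem,
$$V\in\mathcal C_n(b)\iff\chi_n\,\frac{n|T_n-V|}{\sigma b(n)}\le1, \tag{A.6}$$
for all large $n$, where $\chi_n\to1$ almost surely and $\chi_n$ does not depend on $b$. This proves Definition 1(a).

*Step 2. The limiting level.* We use the following two-sided result of Robbins & Siegmund (1970, Theorem 2 and the accompanying crossing formula). Let $S_n$ be a sum of independent identically distributed variables with mean zero and variance one, and let $\mathsf W$ be standard Brownian motion. For $c,z>0$ and $f(t)=c\{t(z^2+\log t)\}^{1/2}$,
$$\mathbb P\{|S_n|\ge\sqrt Nf(n/N)\text{ for some }n\ge N\}\to\mathbb P\{|\mathsf W(t)|\ge f(t)\text{ for some }t\ge1\}.$$
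For $c=1$ the limit is $G(z)=2\{1-\Phi(z)+z\phi(z)\}$. It follows that
$$\Xi_N=\sup_{n\ge N}\frac{n|F_n(\mu)-V|}{\sigma b_N(n)}\ \xrightarrow{\ d\ }\ \Xi=\sup_{t\ge1}\frac{|\mathsf W(t)|}{\{t(z_\alpha^2+\log t)\}^{1/2}} .$$
The last supremum is attained, by the Brownian LIL. Hence $\mathbb P(\Xi\ge1)=G(z_\alpha)=\alpha$ and $\mathbb P(\Xi>1)=\lim_{z\downarrow z_\alpha}G(z)=\alpha$, so $\Xi$ has no atom at one.

The ratio $\mathrm{LL}(t)/(z_\alpha^2+\log t)$ is bounded on $[1,\infty)$. By (4), the supremum over $n\ge N$ of the statistic in (A.6), with $b=b_N$, is therefore $\Xi_N+o_{\mathbb P}(1)$. This proves Definition 1(b). □

#### A.3.3 Proof of Theorem 1

*Step 1. The fixed-sample conditions.* For $n\ge2$, let $F^{(i)}$ be the empirical criterion without $X_i$. Its infimum is unchanged by restricting to $F^{(i)}(m)\le F^{(i)}(\mu)$, and such $m$ satisfy $d(m,\mu)\le2F^{(i)}(\mu)^{1/2}$. Thus
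$$0\le n\widehat V_n-(n-1)\inf_KF^{(i)}\le\{d(X_i,\mu)+2F^{(i)}(\mu)^{1/2}\}^2 .$$
The Efron–Stein inequality yields $\operatorname{Var}(\sqrt n\,\widehat V_n)\le81\,\mathbb E\,d(X,\mu)^4$.

A tight sequence with bounded variances has bounded means and is therefore bounded in $L^2$. Under (i), the means of $\sqrt n(\widehat V_n-V)$ thus converge to zero, which is (ii). Since $R_n\ge0$ and $\mathbb ER_n=V-\mathbb E\widehat V_n$, (ii) implies (iii). The scalar central limit theorem shows that (iii) implies (i). Taking $n=N$ shows that (iv) implies (iii).

*Step 2. From (iii) to (iv).* Apply Proposition A.1 to $\{g_m:m\in K\}$. Here $Z_k=kR_k$, which is measurable by separability, and (iii) gives $u_k=o(\sqrt k)$. Fix $t\ge1$. For $j\ge0$, put
$$L_j=\lceil512\{t+2\log(j+1)\}\rceil,\qquad k(j)=\lfloor2^jN/L_j\rfloor .$$
As $N\to\infty$ we have $\min_jk(j)\to\infty$, so $\varepsilon_N=\sup_ju_{k(j)}/\sqrt{k(j)}\to0$. With probability at least $1-2e^{-t}$, (A.3) holds for every pair $(k(j),L_j)$.

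For large $N$ and $2^jN\le n<2^{j+1}N$, we have $k(j)\ge n/(4L_j)$ and $L_j\le C_t\,\mathrm{LL}(n/N)$, with $C_t$ depending only on $t$. Take $g=g_{\widehat\mu_n}$ and $b=\beta_n:=\max_{i\le n}|g_{\widehat\mu_n}(X_i)|$. Since $P_ng\ge R_n-1/n$, (A.3) gives
$$\frac{\sqrt n\,R_n}{\mathrm{LL}(n/N)^{1/2}}\le n^{-1/2}+2\sqrt{C_t}\,\varepsilon_N+16C_t\,\beta_n\{\mathrm{LL}(n)/n\}^{1/2}.$$
By (A.2), the supremum of the right side over $n\ge N$ tends to zero almost surely. As $t$ is arbitrary, (iv) follows.

*Step 3. The standard error.* Fix a bounded $K'\subseteq K$ and $C>0$. In (A.4), choose $J$ with $\sqrt J\ge48C$, so that $1/(24\sqrt{k_n})\ge Cr_n$. Use (A.3) with $b$ equal to the left side of (A.2). Both $u_{k_n}/k_n$ and $b/k_n$ are $o(r_n)$, so
$$\sup_{m\in K'}\{P_ng_m+Cr_ns_n(g_m)\}\le o_{\rm a.s.}(r_n). \tag{A.7}$$
Take $K'=K_1$ and use $P_ng_{\widehat\mu_n}\ge-1/n$. This gives $s_n(g_{\widehat\mu_n})\to0$. Since $|\widehat\sigma_n-s_n(\ell_\mu)|\le s_n(g_{\widehat\mu_n})$, we obtain $\widehat\sigma_n\to\sigma$ almost surely. Lemma A.1 completes the proof. □

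#### A.3.4 Proof of Theorem 2

*Step 1. The rate.* The hypothesis gives $u_k=O(k^{1-a})$. Use the almost-sure form of (A.3) with $g=g_{\widehat\mu_n}$.

In cases (a) and (b), take $b=\beta_n$ as above. Then $R_n\le1/n+O(k_n^{-a})+4\beta_n/k_n$. The last term is $o(n^{-a})$ in case (a), by (A.2), and $O(1/k_n)$ in case (b).

In case (c), let $C>0$ be a finite random constant with $P_ng^2\le C(R_n+1/n)$ eventually. Because (A.3) holds for all $b$ simultaneously, we may take $b=1026C$. The bound $(|g|-b)_+\le g^2/b$ gives
$$R_n-1/n\le O(k_n^{-a})+\tfrac12(R_n+1/n).$$
In all cases $R_n=O_{\rm a.s.}(k_n^{-a})$, which is the stated rate. The LIL then gives $\widehat V_n-V=O_{\rm a.s.}(r_n)$. Expanding the logarithm adds $O_{\rm a.s.}(r_n^2)$ and proves (5).

*Step 2. Sharpness.* Let $\rho=2a/(2a-1)\ge2$. With the Euclidean metric, take
$$K=\mathcal M=\big\{\big(t,(1-t^2+|t|^\rho)^{1/2}\big):|t|\le1\big\}\cup\{(\pm2,0),(\pm3,0)\}.$$
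Let $X=(\xi,0)$, with $\xi$ uniform on $\{\pm2,\pm3\}$. Then $F(m)=\mathbb E\xi^2+\|m\|^2$, so $\mu=(0,1)$ and $\sigma>0$. For all large $n$,
$$R_n=\sup_{|t|\le1}(2t\bar\xi_n-|t|^\rho)=C_a|\bar\xi_n|^{2a}$$
with $C_a>0$. Hence $R_n=O_{\mathbb P}(n^{-a})$, while the LIL gives $\limsup R_n/\{\mathrm{LL}(n)/n\}^a>0$ almost surely. □

#### A.3.5 Proof of Corollary 1

*Step 1. Smooth charts.* Write $Q_n$ for the criterion in the chart and $\widehat\theta_n$ for its minimizer, with $\mu$ at the origin. Lemma C.1 of the source paper gives, almost surely, $\widehat\theta_n\to0$, $\nabla Q_n(\widehat\theta_n)=0$ eventually, and uniform convergence of $\nabla^2Q_n$. The limiting Hessian is continuous and positive definite at zero. For some $h>0$ we therefore have, eventually,
$$h\|\widehat\theta_n\|^2\le R_n\le\|\nabla Q_n(0)\|^2/(4h).$$
The model supplies a square-integrable envelope $M_1$ for the gradient of the loss, and the score at zero is centred. Thus $R_n=O_{\mathbb P}(1/n)$ and $P_ng_{\widehat\mu_n}^2\le\|\widehat\theta_n\|^2P_nM_1^2=O_{\rm a.s.}(R_n)$. Theorems 1 and 2(c) apply.

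*Step 2. Curvature bounded above.* We use the standard replace-one stability argument; see Schötz (2026). Let $\bar\mu$ be the exact empirical mean, and let $\bar\mu'$ be the mean after replacing $X_1$ by an independent copy $X_1'$. By (3), $\delta=d(\bar\mu,\bar\mu')\le Cd(X_1,X_1')/n$, so $\mathbb E\delta^2\le4C^2V/n^2$.

We have $\mathbb E\ell_{\bar\mu}(X_1')\ge V$ and $\mathbb E\ell_{\bar\mu'}(X_1')=\mathbb E\widehat V_n\le V$. Hence
$$\mathbb ER_n\le\mathbb E\big[\delta\{2d(X_1',\bar\mu')+\delta\}\big]\le4CV/n+4C^2V/n^2 .$$
Applying the first part of (3) to $P_n$, at $\mu$ and at $\widehat\mu_n$, gives $d(\widehat\mu_n,\mu)^2\le2C(R_n+1/n)$. By (A.1), condition (c) of Theorem 2 holds. Both theorems again apply.

*Step 3. Equicontinuity on a manifold.* The ball $K_1$ is compact, has polynomial covering numbers and contains every Fréchet mean. On $K_1$ the loss is Lipschitz in $m$, with a constant in $L^4(P)$. The losses therefore form a Donsker class (van der Vaart & Wellner, 1996, Theorems 2.5.6 and 2.7.11). Put
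$$\omega_n(\delta)=\sup\{|(P_n-P)(\ell_m-\ell_{m'})|:m,m'\in K_1,\ d(m,m')\le\delta\}.$$
Then, for every $\varepsilon>0$,
$$\lim_{\delta\downarrow0}\limsup_n\mathbb P\{\sqrt n\,\omega_n(\delta)>\varepsilon\}=0. \tag{A.8}$$
Apply Proposition A.1 with $J=1024$ to the centred differences defining $\omega_n(\delta)$. For small $\delta$ we have $u_k\le\varepsilon\sqrt k$ eventually, and the largest absolute sample value is $o_{\rm a.s.}(n^{1/4})$. It follows that
$$\lim_{\delta\downarrow0}\limsup_n\omega_n(\delta)/r_n=0\quad\text{almost surely.} \tag{A.9}$$
Let $\sigma(m)^2=\operatorname{Var}\ell_m(X)$, a continuous function of $m$. The scalar LIL on finite nets and (A.9) give
$$\sup_{m\in K_1}\{|F_n(m)-F(m)|-\sigma(m)r_n\}\le o_{\rm a.s.}(r_n). \tag{A.10}$$
The strong law on finite nets and the Lipschitz bound also give $s_n(\ell_m)\to\sigma(m)$ uniformly on $K_1$.

*Step 4. Conclusion on a manifold.* By (A.10), $\Delta(\widehat\mu_n)\to0$. Compactness provides Fréchet means $m_n$ with $\delta_n=d(\widehat\mu_n,m_n)\to0$. By the definition of $\widehat\mu_n$,
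$$\{F_n(m_n)-\widehat V_n\}+\Delta(\widehat\mu_n)\le\omega_n(\delta_n)+1/n .$$
Both terms on the left are nonnegative, so both are $o_{\rm a.s.}(r_n)$ by (A.9). If the mean is unique, then $m_n=\mu$ and (A.8) gives condition (iii) of Theorem 1.

In general, (A.10) gives $|\widehat V_n-V|\le\{\sigma(m_n)+o(1)\}r_n$, and $\widehat\sigma_n-\sigma(m_n)\to0$. The function $\sigma(\cdot)$ is bounded away from zero on the compact set of means. Hence $\widehat V_n|\log(\widehat V_n/V)|/\widehat\sigma_n\le\{1+o(1)\}r_n$, which proves Definition 1(a). □

#### A.3.6 Proof of Theorem 3

Write $e_n=d(c_n,\mu)$ and $\Lambda_n=(n+n_*)e_n^2/\gamma$. We use the strong law for locally square-integrable martingales: $M_n$ converges on $\{\langle M\rangle_\infty<\infty\}$ and is $o(\langle M\rangle_n)$ on the complement. Below, $C$ denotes an almost surely finite random constant.

*Step 1. Drift and consistency.* Divide the second part of (6) by $\eta_n$. The first part gives $(1/\gamma-\lambda)e_{n-1}^2\le(1-\kappa)\Delta(c_{n-1})$, and therefore
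$$\mathbb E_{n-1}\Lambda_n\le\Lambda_{n-1}-\kappa\Delta(c_{n-1})+A\eta_nF(c_{n-1}). \tag{A.11}$$
Each $\Lambda_n$ is integrable by induction. Once $A\eta_n\le\kappa$, the right side is at most $\Lambda_{n-1}+AV\eta_n$. From that time onward,
$$\Lambda_n/\sqrt n+AV\sum_{i>n}\eta_i/\sqrt i$$
is a nonnegative supermartingale. Hence $\Lambda_n=O_{\rm a.s.}(\sqrt n)$, so $e_n\to0$ and $F(c_n)\to V$.

*Step 2. Accumulated tracking loss.* When $\eta_i\le1$, the displacement bound gives
$$|\Lambda_i-e_{i-1}^2/\eta_i|\le2e_{i-1}\sqrt{Y_i}+\eta_iY_i .$$
The conditional variance of $\Lambda_i$ is thus at most
$$8e_{i-1}^2F(c_{i-1})+2\eta_i^2P\ell_{c_{i-1}}^2\le C\{\Delta(c_{i-1})+i^{-2}\}.$$
The martingale with increments $\Lambda_i-\mathbb E_{i-1}\Lambda_i$, summed over these $i$, is consequently $o(B_n)+O(1)$. Summing (A.11) and using $\Lambda_n\ge0$ gives
$$\{\kappa-o(1)\}B_n\le O(1)+A\sum_{i\le n}\eta_iF(c_{i-1})=\{A\gamma V+o(1)\}\log n .$$

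*Step 3. Linearization.* The increments $Y_i-\ell_\mu(X_i)-\Delta(c_{i-1})$ are martingale differences. By (A.1) and (6), their conditional variances are at most $C\Delta(c_{i-1})$. Their sum is therefore $o(B_n)+O(1)$, which completes (7). Thus $\bar Y_n-F_n(\mu)=O_{\rm a.s.}(\log n/n)$. This implies (4) for $\bar Y_n$, and expanding the logarithm gives (8).

*Step 4. Scale and coverage.* By (A.1), $e_n\to0$ and the strong law, $n^{-1}\sum_{i\le n}\{Y_i-\ell_\mu(X_i)\}^2\to0$. Hence $\widehat s_n\to\sigma$, and Lemma A.1 applies.

*Step 5. Sharpness.* In a Hilbert space with $\eta_n=1/n$, use (11). Since $\bar Y_n\to V$, summation by parts gives $\sum_{i\le n}Y_i/i\sim V\log n$. Also $nR_n=O_{\rm a.s.}\{\mathrm{LL}(n)\}$ by Theorem 2, whose hypotheses were verified in Appendix A.3.5. The first part of (7) now gives $B_n\sim V\log n$. □

#### A.3.7 Proof of Lemma A.2

*Step 1. Coverage.* For every real $x$,
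$$e^{x-x^2/2}\le1+x+|x|^q .$$
For $x\ge0$ this follows from $\log(1+x)\ge x-x^2/2$. For $x\le-1$ the left side is at most one and the right side is at least one. For $x=-y\in[-1,0]$, the second derivative of $e^{-y-y^2/2}$ is $(2y+y^2)e^{-y-y^2/2}\le2y$, so the left side is at most $1-y+y^3/3$.

It follows that, for each $j$,
$$\exp\Big\{t_j\sum_{i\le n}(\xi_i-\mathbb E_{i-1}\xi_i)-\frac{t_j^2}2\sum_{i\le n}\xi_i^2-2n(3D)^{2q}t_j^q\Big\}$$
is a nonnegative supermartingale starting at one. Apply Ville's inequality at threshold $3/(\alpha\pi_j)$ and use $\sum_j\pi_j=1$. The terms defining $\Psi_n$ diverge as $j\to\infty$, so the minimum is attained and the inequality remains strict.

*Step 2. Width.* Fix $w>0$. Since $t_j\to0$ and $t_{j+1}/t_j\to1$, there are indices $j_n$ with $t_{j_n}\sim r_n/\sqrt w$. They satisfy $j_n/\log j_n\sim(\log n)/2$, so
$$\log(1/\pi_{j_n})\sim\log j_n\sim nr_n^2/2 .$$
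At $j=j_n$, each of the first two terms of $\Psi_n(w)$ is asymptotic to $r_n\sqrt w/2$. The third is $o(r_n)$ because $q>2$. Monotonicity of $\Psi_n$ extends the bound to $w_n\to w\ge0$. □

#### A.3.8 Proof of Theorem 4

*Step 1. Localization.* By Minkowski's inequality, $F(m)>D^2\ge F(o)$ for $m\in K\setminus K_0$. Hence $\mu\in K_0$, $V\le D^2$, and
$$0\le\mathbb E_{i-1}Y_i'-V\le\Delta(c_{i-1}). \tag{A.12}$$
Also $P\ell_m^q\le(3D)^{2q}$ on $K_0$. Since $|x-y|^q\le x^q+y^q$ for $x,y\ge0$, each sequence $\xi_i$ below satisfies the hypothesis of Lemma A.2.

*Step 2. Coverage in a general space.* Apply Lemma A.2 to $\xi_i=\min(\bar Y_{i-1}',D^2)-Y_i'$. By (A.12), $V\le V_n^+$ for all $n$ with probability at least $1-\alpha/3$.

Next apply it to $\xi_i=\ell_\mu(X_i)-V$. With probability at least $1-\alpha/3$, the pair $(m,v)=(\mu,V)$ satisfies the constraint defining $V_n^-$ for all $n$. This proves (a).

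*Step 3. One-pass coverage.* In the setting of (c), put $\mathcal Q_n=\Lambda_n+\kappa B_n$. We have $F(c)\le\{D+d(c,o)\}^2$ for $c\in K$, and $\lambda d(o,\mu)^2\le D^2$. Thus $\mathcal Q_0\le H_0$, and (A.11) gives
$$\mathbb E_{n-1}\mathcal Q_n\le\mathcal Q_{n-1}+H_n-H_{n-1}.$$
The sequence $H_n$ is predictable and increasing, and $H_1>0$ is deterministic. For $n\ge2$,
$$(H_n-H_{n-1})/H_n^2\le1/H_{n-1}-1/H_n .$$
Hence $\mathcal Q_n/H_n^2+1/H_n$, $n\ge1$, is a nonnegative supermartingale with initial mean at most $2/H_1$. By Ville's inequality, $B_n\le6H_n^2/(\kappa\alpha H_1)$ for all $n$ with probability at least $1-\alpha/3$.

Lemma A.2 for $\xi_i=Y_i'-\min(\bar Y_{i-1}',D^2)$, together with (A.12), gives
$$V\ge\bar Y_n'-\Psi_n(v_n)-B_n/n\quad\text{for all }n$$
with probability at least $1-\alpha/3$. These two events and the upper bound in Step 2 prove the coverage claim in (c).

*Step 4. Small excess loss forces a small loss difference.* Under the assumptions of (b) or (c), for every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that
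$$Pg_m^2\le\varepsilon+C_\varepsilon\Delta(m),\qquad m\in K_0. \tag{A.13}$$
In case (c), this follows from (A.1) and (6).

In case (b), suppose it fails. Since $Pg_m^2$ is bounded on $K_0$, there are $m_j\in K_0$ and $\delta>0$ with $\Delta(m_j)\to0$ and $\operatorname{Var}g_{m_j}(X)\ge\delta^2$. Choose $n_j\to\infty$ with $\sqrt{n_j}\,\Delta(m_j)\to0$. The functions $g_{m_j}$ share a square-integrable envelope, so Lindeberg's theorem gives
$$\liminf_j\mathbb P(\sqrt{n_j}\,P_{n_j}g_{m_j}>\delta)\ge1-\Phi(1).$$
Because $R_n\ge P_ng_m$, this contradicts Theorem 1(iii).

*Step 5. Width of the predictable endpoints.* In case (c), Theorem 3 gives $B_n=O_{\rm a.s.}(\log n)$, so $B_n=o_{\rm a.s.}(nr_n)$ in both cases. Put $\xi_i=Y_i'-\ell_\mu(X_i)$. By (A.12) and (A.13), $n^{-1}\sum_{i\le n}\mathbb E_{i-1}\xi_i^2\to0$. By (A.1), $\mathbb E_{i-1}\xi_i^4$ is bounded, so the martingale strong law gives $n^{-1}\sum_{i\le n}\xi_i^2\to0$.

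Apply both parts of Lemma A.2 to $\pm\xi_i$, with an arbitrarily small level in place of $\alpha$. This shows that $n^{-1}\sum_{i\le n}(\xi_i-\mathbb E_{i-1}\xi_i)=o_{\rm a.s.}(r_n)$. With (A.12), we obtain
$$\bar Y_n'=F_n(\mu)+o_{\rm a.s.}(r_n).$$
In particular $\min(\bar Y_n',D^2)\to V$. Since $n^{-1}\sum_{i\le n}\xi_i^2\to0$, it follows that $v_n\to\sigma^2$, and hence $\Psi_n(v_n)\le\{\sigma+o(1)\}r_n$. This proves (10) for $V_n^+$. In case (c), $c_n\to\mu$ gives $H_n=O_{\rm a.s.}(\log n)$, which proves (10) for $V_n^{-,\rm on}$.

*Step 6. Width of the profiled endpoint.* Assume the conditions of (b), and let $C=10D^2$. Applying the strong law to $\{d(X,o)+2D\}^4$ shows that, almost surely for all large $n$, $F_n(m)\le C$ and $s_n(\ell_m)\le C$ throughout $K_0$.

Let $(m,v)$ satisfy the constraint defining $V_n^-$, and put $x=F_n(m)-v$. If $x\ge0$, then $x\le C$ and
$$P_n(\ell_m-v)^2=s_n(\ell_m)^2+x^2\le s_n(\ell_\mu)^2+2Cs_n(g_m)+Cx .$$
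Bound $\Psi_n$ by its term with $t=t_{j_n}\sim r_n/\sigma$, as in Appendix A.3.7. Uniformly in $(m,v)$,
$$x\le\{\sigma+o(1)\}r_n+Ct\,s_n(g_m)+Ctx/2 .$$
Since $t\to0$, for large $n$ we obtain
$$x\le\{\sigma+o(1)\}r_n+(2C/\sigma)\,r_ns_n(g_m),$$
and this also holds when $x<0$. Finally, (A.7) with $K'=K_0$ gives
$$F_n(\mu)-v=x+P_ng_m\le\{\sigma+o(1)\}r_n,$$
uniformly over all such pairs. Taking the infimum over $v$ proves (10) for $V_n^-$. □
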